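# Optimal rates for partial reconstruction of dynamical systems from invariant measure samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Das, Guo and Zhong reconstruct a drift from samples of its invariant measure by estimating the score and selecting the field of least energy that solves the stationary Fokker–Planck (FP) equation. For the Lorenz-63 system they learn one or two components and take the others as known. In this paper, we determine how accurate any such reconstruction can be. We assume $n$ independent samples in dimension $d$, $m$ unknown components with $\beta\in\mathbb N$ square-integrable derivatives, a positive density with $\beta+1$ bounded derivatives, and smooth known coefficients. The error is the $L^2$ distance, on an interior cube, to the set of all drifts that fit the density, so non-uniqueness is not penalized. If noise acts on a coordinate whose drift is known, the minimax rate is $n^{-\beta/(2\beta+d+3)}$ for $m=1$ and $(\log n/n)^{\beta/(2\beta+d+2)}$ for $m=2$. In every other case with nonzero noise it is $n^{-\beta/(2\beta+d+2)}$, the rate of score estimation. The lower bounds hold in arbitrarily small neighborhoods of any smooth system with positive density. They are attained by the minimal-energy drift of a kernel score estimate, which for $\beta\le2$ can be the exact solution of denoising score matching. We also show that, when noise acts on a known coordinate, the reconstruction is Lipschitz on this class with respect to the $W^{1,\infty}$ norm of the score, and with respect to no weaker Hölder norm.

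## 1 Introduction

Many measurements of a dynamical system record which states are visited but not when. Such data describe the invariant measure, and the drift has to be inferred through the stationary FP equation. Mesh-based methods for this inverse problem were developed in [2, 3]. Batz, Ruttor and Opper [4] split the drift into a known part and an unknown part of minimal quadratic cost.

Chen, Das, Guo and Zhong [1] proposed the mesh-free method PINN-IMSM. It learns the score $s=\nabla\log\rho$ by denoising score matching and then minimizes the $L^2$ norm of the drift under the FP constraint. Their theorem states that, when $|s|^2+\nabla\cdot s\ge0$, the minimizer is locally Lipschitz in $s$ from $W^{1,\infty}$ to $L^2$. The theorem treats all components as unknown and does not address the sample size. Their Lorenz-63 experiments are *partial reconstructions*, in which one or two components are learned and the rest are given.

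Several related results are known. The invariant density does not determine a general drift [5, 6]. Schwank and Drton [7] proved that it determines drifts with a known acyclic structure, and gave a kernel estimator with upper risk bounds. Nguyen and Malysheva [8] obtained a lower rate for a linearized experiment with non-stationary snapshots, conditional on spectral hypotheses. The gradient of a density with $\beta+1$ derivatives has optimal estimation rate $n^{-\beta/(2\beta+d+2)}$ [9]; see [10] for recent work on the score. To our knowledge, the optimal rate for partial reconstruction has not been determined.

We determine it for every number $m$ of unknown components and every smooth, nonzero diffusion matrix, including the non-constant and anisotropic ones that [1] leaves to future work. The samples are independent, the error is measured on an interior cube, and the smoothness assumptions are those of Section 2.3.

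- Theorem 3.1 is a lower bound for approximating *any* drift that fits the density. It therefore applies to every algorithm and every regularizer. Partial reconstruction is harder than score estimation exactly when $m\le2$ and noise acts on a known coordinate. Both Lorenz-63 experiments of [1] are of this kind.
- Theorem 3.2 shows that the minimal-energy principle, applied to a suitably smoothed score, attains the lower bound in every case, including the logarithm for $m=2$.
- Theorem 3.3 gives the exact Hölder exponent for the dependence on the score when noise acts on a known coordinate. In that setting the $W^{1,\infty}$ norm used in [1] cannot be replaced by a weaker Hölder norm.

The lower bound follows Assouad's method [14], with two additions. We construct exact, compactly supported perturbations of an arbitrary smooth system that alter only one drift component. We then separate their sets of admissible drifts by testing two FP equations against functions of the density ratio. Such test functions are familiar from estimates of distances between stationary laws [11]. The special role of $m=1,2$ has the same origin as the exceptional rates in low-dimensional optimal matching [12, 13].

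Section 2 fixes the setting. Section 3 states the results, Section 4 applies them to the systems studied in [1], and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Fokker–Planck equations and partial reconstruction

Consider
$$dX_t=v(X_t)\,dt+\Gamma(X_t)\,dW_t,\qquad \Sigma=\tfrac12\Gamma\Gamma^T,$$
on $\Omega=\mathbb R^d$ or on a bounded Lipschitz domain with reflecting boundary. Fix $1\le m\le d$ and write
$$x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m},\qquad v=(u,b).$$
The field $u$ is unknown, while $b$ and $\Sigma$ are known. We call $z$ the known coordinates. An invariant density is a probability density solving
$$\nabla_y\cdot(\rho u)=\mathcal A\rho,\qquad \mathcal A\rho:=\sum_{i,j=1}^d\partial_i\partial_j(\Sigma_{ij}\rho)-\nabla_z\cdot(b\rho),\tag{2.1}$$
with zero flux through $\partial\Omega$.

Fix open axis-parallel cubes $U,U'$ with $\overline U\subset U'$ and $\overline{U'}\subset\Omega$. **Throughout, $b$ and $\Sigma$ are $C^\infty$ on $\overline{U'}$, and $\Sigma\not\equiv0$ on $U$.** The matrix $\Sigma$ may be degenerate. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(U)$.

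For $\rho\in W^{2,\infty}(U)$ bounded below by a positive constant, define the feasible set and its element of minimal energy:
$$\mathcal V(\rho)=\{u\in L^2(U;\mathbb R^m):\ (2.1)\text{ holds in }\mathcal D'(U)\},\qquad u^*(\rho)=\operatorname*{arg\,min}_{u\in\mathcal V(\rho)}\|u\|.\tag{2.2}$$
Lemma A.2 shows that $u^*(\rho)$ is well defined. Multiplying $\rho$ by a positive constant changes neither object, so both depend only on the score. For $\Sigma=DI$ the constraint is the score-based equation of [1],
$$s\cdot v+\nabla\cdot v=D(|s|^2+\nabla\cdot s).$$

When $m\ge2$, one can add $\rho^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ to $u$ for any $\psi\in C_c^\infty(U)$. The true drift is then not identifiable. We therefore use the loss
$$\mathcal E(\hat u,\rho)=\inf_{u\in\mathcal V(\rho)}\|\hat u-u\|.\tag{2.3}$$
It is at most the distance from $\hat u$ to the true field, to $u^*(\rho)$, or to the solution selected by any other energy or boundary condition. A lower bound for $\mathcal E$ applies to all of these targets.

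### 2.2 Score estimation

Let $\beta\ge1$ be an integer. A *kernel of order $\beta$* is a Schwartz function $\kappa$ with integral one whose moments of degrees $1,\dots,\beta-1$ vanish. Compactly supported kernels exist for every order. Given samples $X_1,\dots,X_n$, put
$$\hat\rho(x)=\frac1n\sum_{i=1}^n\kappa_\sigma(x-X_i),\qquad \kappa_\sigma=\sigma^{-d}\kappa(\cdot/\sigma).\tag{2.4}$$
The Gaussian kernel has order $\beta$ for $\beta\le2$. For this kernel, $\nabla\log\hat\rho$ is the exact minimizer of the empirical denoising score matching loss at noise level $\sigma$ [15]. Thus $u^*(\hat\rho)$ is an idealized PINN-IMSM reconstruction on $U$, with both optimization problems solved exactly.

### 2.3 The statistical model

The samples are independent with density $\rho$. For $R\ge1$, let $\mathcal P(R)$ be the set of probability densities on $\Omega$ that solve (2.1) in $U'$ for some $u$, with
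$$\inf_{U'}\rho\ge R^{-1},\qquad \|\rho\|_{W^{\beta+1,\infty}(U')}\le R,\qquad \|u\|_{H^\beta(U')}\le R.\tag{2.5}$$

The lower bounds use much smaller classes. A *reference system* is a drift $v_0=(u_0,b)$ with an invariant density $\rho_0$, where both are $C^\infty$ on $\overline{U'}$ and $\rho_0>0$ there. For $\delta>0$ and $2\le p\le\infty$, let $\mathcal N_\delta^p$ consist of the probability densities $\rho=\rho_0+h$ for which there is a scalar function $f$ with
$$h,f\in C_c^\infty(U),\qquad |h|\le\rho_0/2,\qquad \|h\|_{W^{\beta+1,\infty}}+\|f\|_{W^{\beta,p}}\le\delta,\qquad u_0+fe_1\in\mathcal V(\rho).$$
Nothing changes outside a compact subset of $U$. Hence $\rho$ is an invariant density of $v_0+fe_1$ on all of $\Omega$. Also, $\mathcal N_\delta^p\subset\mathcal P(R)$ for large $R$.

## 3 Optimal rates for partial reconstruction

### 3.1 Overview of the three regimes

We say that *noise acts on a known coordinate* if $\Sigma_{ii}\not\equiv0$ on $U$ for some $i>m$. For $\Sigma=DI$ this means $m<d$. Define the rate $r_n$ and a function $\Lambda$ as follows.

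| Case | Condition | $r_n$ | $\Lambda(K)$ |
|---|---|---|---|
| I | $m=1$, noise acts on a known coordinate | $n^{-\beta/(2\beta+d+3)}$ | $K$ |
| II | $m=2$, noise acts on a known coordinate | $(\log n/n)^{\beta/(2\beta+d+2)}$ | $\log K$ |
| III | all other cases | $n^{-\beta/(2\beta+d+2)}$ | $1$ |

In each case,
$$K\asymp r_n^{-1/\beta}\quad\Longrightarrow\quad K^{2\beta+d+2}\Lambda(K)\asymp n.\tag{3.1}$$

A formal computation, which the proofs do not use, explains the table. On a periodic box take $\Sigma=DI$, $b=0$ and $\rho=1+\eta\cos(\xi\cdot x)$. The score has size $\eta|\xi|$, but the smallest feasible $u$ has size $D\eta|\xi|^2/|\xi_y|$. Diffusion flattens oscillations in $z$ quickly, and the unknown drift can only compensate by moving mass in $y$. Sampling produces $\eta\approx n^{-1/2}$ in each mode, so the variance up to frequency $K$ is of order
$$\frac1n\sum_{|\xi|\le K,\ \xi_y\ne0}\frac{|\xi|^4}{|\xi_y|^2}\asymp\frac{K^{d+2}\Lambda(K)}{n}.$$
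Relation (3.1) balances this against the squared bias $K^{-2\beta}$.

### 3.2 A lower bound for every reconstruction method

**Theorem 3.1 (Local minimax lower bound).** Fix a reference system, $\delta>0$ and $2\le p\le\infty$, with $p<\infty$ in Case II. There is $c>0$ such that, for all sufficiently large $n$,
$$\inf_{\hat u}\ \sup_{\rho\in\mathcal N_\delta^p}\ \mathbb E_\rho\,\mathcal E(\hat u,\rho)^2\ \ge\ c\,r_n^2.$$
The infimum is over all measurable functions of the $n$ samples with values in $L^2(U;\mathbb R^m)$.

The estimator may know the reference system, and no bound is imposed on its energy or smoothness.

**Remark 3.1.** In Case II with $p=\infty$, the same proof with a single scale gives the lower rate $n^{-\beta/(2\beta+d+2)}$. We do not determine the logarithmic factor at this endpoint.

### 3.3 Attaining the bound by minimal energy

**Theorem 3.2 (Matching upper bounds).** Fix $R\ge1$ and a kernel of order $\beta$, and take $\sigma=r_n^{1/\beta}$ in (2.4). There is a constant $C$ such that the following hold for all sufficiently large $n$.

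(i) Let $\hat u=u^*(\hat\rho)$ if $(2R)^{-1}\le\hat\rho\le2R$ on $U$, and $\hat u=0$ otherwise. Then
$$\sup_{\rho\in\mathcal P(R)}\mathbb E_\rho\|\hat u-u^*(\rho)\|^2\le C r_n^2.$$

(ii) Suppose that $m=1<d$, $\Sigma=DI$, $\Omega=(y_-,y_+)\times\Omega_z$ is bounded, and $b$ is bounded. There is an estimator $\check u$ of the true component with
$$\mathbb E_\rho\|\check u-u\|^2\le Cr_n^2.$$
The bound is uniform over pairs $(\rho,u)\in H^1(\Omega)\times L^2(\Omega)$ such that $\rho$ is invariant for $(u,b)$, $\rho\le R$ on $\Omega$, and (2.5) holds.

Consequently, $r_n$ is the minimax rate on each neighborhood in Theorem 3.1, and on each class $\mathcal P(R)$ containing one. This holds both for the loss $\mathcal E$ and for estimating $u^*(\rho)$. No other rule for selecting a feasible drift can be estimated at a faster rate.

### 3.4 Sharp stability with respect to the score

For $0\le\alpha\le1$ we use the Hölder norm $C^{0,\alpha}$. It is the supremum norm at $\alpha=0$ and the $W^{1,\infty}$ norm at $\alpha=1$.

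**Theorem 3.3 (Stability exponent).** Let $0\le\alpha\le1$ and $\theta=\beta/(\beta+1-\alpha)$.

(i) There is $C$ such that all $\rho,\tilde\rho\in\mathcal P(R)$, with scores $s,\tilde s$, satisfy
$$\|u^*(\rho)-u^*(\tilde\rho)\|\le C\,\|s-\tilde s\|_{C^{0,\alpha}(U')}^{\theta}.$$

(ii) Suppose that noise acts on a known coordinate. Fix $\delta>0$ and a reference system with score $s_0$. There is $c>0$ such that, for every sufficiently small $\eta>0$, some $\tilde\rho\in\mathcal N_\delta^\infty$ satisfies $\|\tilde s-s_0\|_{C^{0,\alpha}(U')}\le\eta$ and
$$\|u-\tilde u\|\ge c\,\eta^\theta\qquad\text{for all }u\in\mathcal V(\rho_0),\ \tilde u\in\mathcal V(\tilde\rho).$$

At $\alpha=1$, part (i) is a counterpart of the estimate in [1] for partial reconstruction. It concerns scores of densities in $\mathcal P(R)$ and needs no sign condition. Part (ii) excludes a Lipschitz estimate for every $\alpha<1$ and every selection rule. It makes no claim about the case $m=d$.

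**Remark 3.2.** Theorem 3.2 does not follow from these stability estimates. Inserting the usual $C^{0,\alpha}$ score rate $n^{-(\beta-\alpha)/(2\beta+d+2)}$, without its logarithm, into part (i) gives the exponent
$$\frac{\beta-\alpha}{\beta+1-\alpha}\cdot\frac{\beta}{2\beta+d+2}<\frac{\beta}{2\beta+d+3}.$$
The optimal rate uses the fact that sampling error is spread over all modes, whereas the perturbations in part (ii) are concentrated on the worst ones.

## 4 Examples

We apply the theorems to systems from [1], with independent samples. For isotropic noise in a box with reflecting walls, standard elliptic theory gives a bounded invariant density that is smooth and positive in the interior. Each such system is therefore a reference system.

**Example 4.1 (Lorenz-63 system).** Let
$$v_0=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big),\qquad \Sigma=10I,$$
and take $\beta=2$. The local minimax rates, and the denoising levels that attain them, are as follows.

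| Components learned | Optimal error $\mathcal E$ | Denoising level $\sigma$ |
|---|---|---|
| $\dot x_1$ | $n^{-1/5}$ | $n^{-1/10}$ |
| $\dot x_1,\dot x_2$ | $(\log n/n)^{2/9}$ | $(\log n/n)^{1/9}$ |
| all three | $n^{-2/9}$ | $n^{-1/9}$ |

The first rate is also optimal for recovering the true component. Fixing more components slows convergence because fewer directions remain in which to correct the FP residual.

**Example 4.2 (Van der Pol oscillator).** Suppose that the equation for the position is known and the force is unknown, so that $d=2$ and $m=1$. With the isotropic noise used in [1], the rate is $n^{-\beta/(2\beta+5)}$. If noise enters only the force equation, Case III applies on any cube where the invariant density is smooth and positive. The rate for $\mathcal E$ is then $n^{-\beta/(2\beta+4)}$.

**Example 4.3 (Lorenz-96 system).** With $d$ variables and isotropic noise, reaching a small error $\varepsilon$ throughout $\mathcal N_\delta^2$ requires at least $c\,\varepsilon^{-2-(d+2)/\beta}$ samples, whatever $m$ is. For $m=1$ it requires $c\,\varepsilon^{-2-(d+3)/\beta}$ samples. Here $c$ depends on the system and on $\beta,\delta$. A mesh-free solver cannot remove this dependence of the exponent on $d$ without further structural assumptions on the drift.

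## 5 Conclusion

For independent samples, Sobolev-smooth unknown components and an interior $L^2$ loss, we found the minimax rate of drift reconstruction for every number of unknown components. When noise acts on a known coordinate, learning one component costs an extra dimension relative to score estimation, and learning two costs a logarithm. Learning three or more costs nothing in rate. The minimal-energy principle with a suitably smoothed score is optimal in all of these cases.

Our analysis does not cover correlated samples from one trajectory, or the approximation and optimization errors of neural networks. The logarithmic factor for $m=2$ and $W^{\beta,\infty}$ drifts also remains open.

## References

1. Y. Chen, S. Das, W. Guo and X. Zhong. Physics-informed machine learning for reconstruction of dynamical systems with invariant measure score matching. arXiv:2601.12675, 2026.
2. Y. Yang, L. Nurbekyan, E. Negrini, R. Martin and M. Pasha. Optimal transport for parameter identification of chaotic dynamics via invariant measures. *SIAM J. Appl. Dyn. Syst.* 22, 2023.
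3. J. Botvinick-Greenhouse, R. Martin and Y. Yang. Learning dynamics on invariant measures using PDE-constrained optimization. *Chaos* 33, 2023.
4. P. Batz, A. Ruttor and M. Opper. Variational estimation of the drift for stochastic differential equations from the empirical density. arXiv:1603.01159, 2016.
5. R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* 48, 2020.
6. H. Liu and Z. Liu. Inversions of stochastic processes from ergodic measures of nonlinear SDEs. arXiv:2512.01307, 2025.
7. R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.
8. N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
9. C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.
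10. T. Bonis, T. M. Pham Ngoc and V. C. Tran. Optimal score function estimation via derivatives constraints. arXiv:2606.19084, 2026.
11. V. I. Bogachev, A. I. Kirillov and S. V. Shaposhnikov. Distances between stationary distributions of diffusions and solvability of nonlinear Fokker–Planck–Kolmogorov equations. *Theory Probab. Appl.* 62, 2018.
12. M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
13. L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
15. P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 2011.
16. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## Appendix A. Proofs of Theorems 3.1–3.3

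Section A.1 collects standard inequalities and two facts about feasible sets. Section A.2 constructs the perturbed systems. Sections A.3 and A.4 prove the lower and upper bounds.

### A.1 Preliminaries

Constants $c,C>0$ may depend on the fixed data of the theorems. They do not depend on $n,\sigma$, on the estimator, or on the parameters $K,k,S,\omega,\varepsilon$ introduced below. We use the following classical results.

- **Pinsker's inequality** [14]. For probability laws $\mathbb P,\mathbb Q$, one has $\int\min(d\mathbb P,d\mathbb Q)\ge1-\sqrt{\mathrm{KL}(\mathbb P,\mathbb Q)/2}$. For product laws, $\mathrm{KL}(\tilde\rho^{\otimes n},\rho^{\otimes n})\le n\int(\tilde\rho-\rho)^2/\rho$.
- **Burkholder's inequality** [16]. Martingale differences $Y_i$ satisfy $\|\sum Y_i\|_p\le C_p\|(\sum |Y_i|^2)^{1/2}\|_p$ for $1<p<\infty$.
- **Rosenthal's inequality** [16]. Independent centered variables satisfy $\mathbb E|\sum Y_i|^q\le C_q\big[(\sum\mathbb EY_i^2)^{q/2}+\sum\mathbb E|Y_i|^q\big]$ for $q\ge2$.
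- **Morrey's inequality.** For $q>d$, one has $\|g\|_{L^\infty(U)}\le C\|g\|_{W^{1,q}(U)}$.

Put $\tau_i=\sum_j\partial_j\Sigma_{ij}$. For $w\in L^2(U;\mathbb R^m)$ and $\phi\in C_c^\infty(U)$, define the residual
$$\mathcal R_\rho(w,\phi)=\int_U\rho\,\big((w,b)-\tau-\Sigma s\big)\cdot\nabla\phi\,dx.$$
It vanishes for all $\phi$ exactly when $w\in\mathcal V(\rho)$. Hence
$$\mathcal R_\rho(w,\phi)=\langle\rho(w-u),\nabla_y\phi\rangle\qquad\text{for every }u\in\mathcal V(\rho).\tag{A.1}$$

**Lemma A.1 (Two-density identity).** Let $\rho,\tilde\rho$ be smooth and positive on $\overline U$, with $\tilde\rho-\rho\in C_c^\infty(U)$. For every $w\in L^2(U;\mathbb R^m)$,
$$\mathcal R_\rho\big(w,\sqrt{\tilde\rho/\rho}-1\big)+\mathcal R_{\tilde\rho}\big(w,\sqrt{\rho/\tilde\rho}-1\big)=\mathcal I(\rho,\tilde\rho),$$
where
$$\mathcal I(\rho,\tilde\rho)=\frac12\int_U\sqrt{\rho\tilde\rho}\ (\tilde s-s)^T\Sigma(\tilde s-s)\,dx.$$

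*Proof.* We have
$$\rho\nabla\sqrt{\tilde\rho/\rho}=\tfrac12\sqrt{\rho\tilde\rho}\,(\tilde s-s)=-\tilde\rho\nabla\sqrt{\rho/\tilde\rho}.$$
When the two residuals are added, the terms containing $(w,b)-\tau$ cancel. The remaining terms give $\mathcal I$. ∎

By (A.1), the left side of the identity is controlled by $y$-derivatives of the density ratio alone. The right side involves every direction in which noise acts. The lower bounds exploit this difference.

Poincaré's inequality in $x_1$ gives $\|\phi\|\le C\|\nabla_y\phi\|$ on $C_c^\infty(U)$. The dual norm
$$\|g\|_*=\sup\{\langle g,\phi\rangle:\ \phi\in C_c^\infty(U),\ \|\nabla_y\phi\|\le1\}$$
is therefore a Hilbert norm on $L^2(U)$. It satisfies
$$\|g\|_*\le C\|g\|,\qquad \|\nabla_y\cdot F\|_*\le\|F\|,\qquad \|\gamma g\|_*\le C_\gamma\|g\|_*\quad(\gamma\in C^\infty(\overline U)).\tag{A.2}$$

**Lemma A.2 (The minimal-energy field).** Let $\rho,\tilde\rho\in W^{2,\infty}(U)$ take values in $[R_1^{-1},R_1]$. The minimizers in (2.2) exist and are unique, and
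$$\|u^*(\tilde\rho)-u^*(\rho)\|\le C_{R_1}\Big(\|\mathcal A(\tilde\rho-\rho)\|_*+\|\tilde\rho-\rho\|_{L^\infty(U)}\|\mathcal A\rho\|_*\Big).$$

*Proof.* Let $H$ be the $L^2$ closure of $\{\nabla_y\phi:\phi\in C_c^\infty(U)\}$, and let $P$ be the orthogonal projection onto $H$. By the Riesz theorem there is a unique $G(\rho)\in H$ with $\nabla_y\cdot G(\rho)=\mathcal A\rho$. It is linear in $\rho$, and $\|G(\rho)\|=\|\mathcal A\rho\|_*$. Thus
$$\mathcal V(\rho)=\{u:\ P(\rho u)=G(\rho)\}.$$
The operator $A_\rho F=P(\rho^2F)$ on $H$ is self-adjoint and at least $R_1^{-2}$. The field $\rho A_\rho^{-1}G(\rho)$ is feasible and orthogonal to every $w$ with $P(\rho w)=0$. It is therefore the unique minimizer. The estimate follows from this formula and
$$A_{\tilde\rho}^{-1}-A_\rho^{-1}=A_{\tilde\rho}^{-1}(A_\rho-A_{\tilde\rho})A_\rho^{-1},\qquad \|A_\rho-A_{\tilde\rho}\|\le2R_1\|\rho-\tilde\rho\|_{L^\infty(U)}.\qquad∎$$

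### A.2 Local perturbations of the forward problem

Fix a reference system and let $\mathcal F_0h=\mathcal Ah-\nabla_y\cdot(u_0h)$ be its FP operator. Choose an index $\iota$ and a nonempty open set $U_0\subset U$ on which $\Sigma_{\iota\iota}\ge c>0$. If noise acts on a known coordinate, choose $\iota>m$.

**Lemma A.3 (Perturbations balanced by one component).** There are an open cube $Q$ with $\overline Q\subset U_0$, an integer $M\ge1$, and an operator
$$\mathcal T=\partial_1^M+\sum_{r<M}\gamma_r\partial_1^r,\qquad\gamma_r\in C^\infty(\overline Q),$$
with the following property. For any open axis-parallel box $B\subset Q$ and any $g\in C_c^\infty(B)$, the functions
$$h=\mathcal Tg,\qquad J(x)=\int_{-\infty}^{x_1}(\mathcal F_0h)(t,x_2,\dots,x_d)\,dt$$
belong to $C_c^\infty(B)$. Both have integral zero on every line parallel to $e_1$.

*Proof.* Let $\Phi$ be the vector whose entries are the functions $1$, $v_{0,i}$, $\Sigma_{ij}$ and their products with $x_1$. Let $M$ be the largest integer for which $\Phi,\partial_1\Phi,\dots,\partial_1^{M-1}\Phi$ are linearly independent at some point of $U_0$. It exists and is positive, since $\Phi$ has finitely many entries and never vanishes.

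These vectors remain independent on a small closed cube $\overline Q\subset U_0$. By maximality,
$$\partial_1^M\Phi=\sum_{r<M}c_r\,\partial_1^r\Phi\quad\text{on }\overline Q.$$
Inverting the Gram matrix shows that the $c_r$ are smooth. Define
$$\mathcal Tg=\partial_1^Mg-\sum_{r<M}(-1)^{M-r}\partial_1^r(c_rg).$$
Integration by parts gives $\int\Phi h\,dx_1=0$ on every line parallel to $e_1$.

Now integrate by parts in $x_1$ in the integrals $\int\mathcal F_0h\,dx_1$ and $\int x_1\mathcal F_0h\,dx_1$. Each becomes a linear combination of entries of $\int\Phi h\,dx_1$ and their derivatives in $x_2,\dots,x_d$. Both integrals therefore vanish. The first shows that $J\in C_c^\infty(B)$, and the second that $\int J\,dx_1=0$. ∎

Let $\ell$ be the side length of $Q$. The lemma remains valid when $Q$ is replaced by a subcube, so we may take $\ell$ small.

Let $K$ be a large power of two. For a power of two $k$ with $1\le k\le K$, divide $Q$ into boxes of side $\ell/k$ in the $y$-directions and $\ell/K$ in the $z$-directions. Call this family $\mathcal B_k$. Its boxes have volume
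$$|B|=\ell^dk^{-m}K^{m-d}.$$
Choose a nonempty set of scales $S\subset\{1,2,4,\dots,K\}$, where we require $S=\{K\}$ if $\iota\le m$. Set
$$\mathcal B=\bigcup_{k\in S}\mathcal B_k,\qquad L=|S|,\qquad a=\varepsilon K^{-\beta}L^{-1/2},\qquad 0<\varepsilon\le1.$$
Every box in $\mathcal B$ has width $\ell/K$ in direction $\iota$. Whenever a box $B$ appears below, $k$ denotes its scale.

**Lemma A.4 (Almost orthogonality).** Let $F_B\in C_c^\infty(B)$, $B\in\mathcal B$, be scalar or vector functions with
$$|F_B|\le1,\qquad|\nabla_yF_B|\le k,\qquad\int F_B(y,z)\,dy=0\ \text{ for all }z.$$
Then, for every $w\in L^2$,
$$\sum_B|B|^{-1}\langle w,F_B\rangle^2\le C\|w\|^2.\tag{A.3}$$
If $|t_B|\le1$ and $2\le p<\infty$, then
$$\Big\|\sum_Bt_BF_B\Big\|_{L^p}\le C_p\sqrt L.\tag{A.4}$$
When $L=1$, (A.4) also holds for $p=\infty$.

*Proof.* For fixed $z$, let $\mathsf E_i$ average in $y$ over the dyadic subcubes of side $\ell2^{-i}$. Put $\mathsf D_i=\mathsf E_{i+1}-\mathsf E_i$. For $B\in\mathcal B_{2^j}$, the mean-zero condition and the gradient bound give
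$$\mathsf E_iF_B=0\quad(i\le j),\qquad|\mathsf D_iF_B|\le C2^{j-i}\mathbf 1_B\quad(i\ge j).$$
For arbitrary real $t_B$, the function $F=\sum t_BF_B$ is thus the orthogonal sum $\sum_{i\ge0}\mathsf D_iF$.

Let $T_j^2=\sum_{B\in\mathcal B_{2^j}}t_B^2|B|$ if $2^j\in S$, and $T_j=0$ otherwise. Boxes of one scale are disjoint, so $\|\mathsf D_iF\|\le C\sum_{j\le i}2^{j-i}T_j$. Young's inequality for sequences yields
$$\|F\|^2\le C\sum_Bt_B^2|B|.$$
Taking $t_B=\langle w,F_B\rangle/|B|$ and applying Cauchy–Schwarz proves (A.3).

If $|t_B|\le1$, then $\|\mathsf D_iF\|_\infty\le C\sum_{j\le i,\ 2^j\in S}2^{j-i}$. Young's inequality gives $\sum_i\|\mathsf D_iF\|_\infty^2\le CL$. Burkholder's inequality, applied for each $z$, proves (A.4). If $L=1$, the supports are disjoint and $|F|\le1$. ∎

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Let $\pi_B$ be the coordinatewise increasing affine map from $B$ onto $(0,1)^d$. Define
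$$h_B=a\,kK^{-2}(\ell/k)^M\,\mathcal T(\psi\circ\pi_B),$$
and let $J_B$ be the corresponding function in Lemma A.3.

The function $(\ell/k)^M\mathcal T(\psi\circ\pi_B)$ differs from $(\partial_1^M\psi)\circ\pi_B$ by $O(\ell)$ uniformly, and $\partial_1^M\psi\not\equiv0$. We fix $\ell$ small enough that
$$\|h_B\|^2\asymp a^2k^2K^{-4}|B|.\tag{A.5}$$
For all multi-indices $\mu,\nu$,
$$|\partial_y^\mu\partial_z^\nu h_B|\le C_{\mu\nu}\,a\,k^{1+|\mu|}K^{|\nu|-2},\qquad|\partial_y^\mu\partial_z^\nu J_B|\le C_{\mu\nu}\,a\,k^{|\mu|}K^{|\nu|}.\tag{A.6}$$
The first bound follows by scaling. For the second, applying $\mathcal F_0$ costs a factor $CK^2$, and the integration in $x_1$ runs over an interval of length at most $\ell/k$.

For $\omega\in\{0,1\}^{\mathcal B}$, let $\omega^B$ denote $\omega$ with entry $B$ flipped. Put
$$\rho_\omega=\rho_0+\sum_B\omega_Bh_B,\qquad\phi_{\omega,B}=\sqrt{\rho_{\omega^B}/\rho_\omega}-1.$$

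**Lemma A.5 (The perturbed systems).** Suppose that $p<\infty$ or $L=1$. For sufficiently small $\varepsilon$ and sufficiently large $K$, independently of $S$ and $\omega$, the following hold.

(a) $\rho_\omega\in\mathcal N_\delta^p$.

(b) $\phi_{\omega,B}\in C_c^\infty(B)$, with $|\nabla_y\phi_{\omega,B}|\le Cak^2K^{-2}$ and $|\nabla_y^2\phi_{\omega,B}|\le Cak^3K^{-2}$.

(c) $\mathcal I(\rho_\omega,\rho_{\omega^B})\ge c\,a^2k^2K^{-2}|B|$.

*Proof.* (a) Each $h_B$ has integral zero. Since $\sum_{k\in S}k\le2K$, (A.6) gives
$$|\partial^\mu(\rho_\omega-\rho_0)|\le CaK^{|\mu|-1}\le C\varepsilon\qquad(|\mu|\le\beta+1).$$
For small $\varepsilon$, $\rho_\omega$ is thus a probability density with $|\rho_\omega-\rho_0|\le\rho_0/2$. Moreover, $1/\rho_\omega$ is uniformly bounded in $W^{\beta+1,\infty}(U)$.

Let $J_\omega=\sum\omega_BJ_B$ and $f_\omega=J_\omega/\rho_\omega$. Then
$$\mathcal F_0\rho_\omega=\partial_1J_\omega=\partial_1(\rho_\omega f_\omega),$$
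which says that $u_0+f_\omega e_1\in\mathcal V(\rho_\omega)$. For $|\mu|\le\beta$, Lemma A.3 and (A.6) show that the functions $\partial^\mu J_B/(CaK^{|\mu|})$ satisfy the hypotheses of Lemma A.4. Hence
$$\|f_\omega\|_{W^{\beta,p}}\le C\|J_\omega\|_{W^{\beta,p}}\le CaK^\beta\sqrt L=C\varepsilon.$$
This proves (a) for small $\varepsilon$.

(b) Write $\phi_{\omega,B}=\sqrt{1+t}-1$ with $t=\pm h_B/\rho_\omega$. The $W^{2,\infty}$ bound on $1/\rho_\omega$ and (A.6) give
$$|t|\le\tfrac12,\qquad|\nabla_yt|\le Cak^2K^{-2}\le C,\qquad|\nabla_y^2t|\le Cak^3K^{-2}.$$
The chain rule proves (b).

(c) Let $g=\log(\rho_{\omega^B}/\rho_\omega)\in C_c^\infty(B)$, so that $|g|\ge c|h_B|$. Let $x^B$ be the center of $B$, and put $V=(x_\iota-x_\iota^B)\Sigma e_\iota$. On $B$, for large $K$,
$$\nabla\cdot V=\Sigma_{\iota\iota}+O(K^{-1})\ge c,\qquad|V\cdot\nabla g|\le CK^{-1}(\nabla g^T\Sigma\nabla g)^{1/2}.$$
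The second bound is Cauchy–Schwarz for the semidefinite form $\Sigma$. Therefore
$$c\|g\|^2\le-2\int g\,V\cdot\nabla g\,dx\le CK^{-1}\|g\|\,\mathcal I(\rho_\omega,\rho_{\omega^B})^{1/2}.$$
Thus $\mathcal I\ge cK^2\|h_B\|^2$, and (A.5) proves (c). ∎

### A.3 The lower bounds

*Proof of Theorem 3.1.* Choose a power of two $K\asymp r_n^{-1/\beta}$, and take
$$S=\{1\}\ \text{ in Case I},\qquad S=\{2,4,\dots,K\}\ \text{ in Case II},\qquad S=\{K\}\ \text{ in Case III}.$$
By Lemma A.5, all $\rho_\omega$ lie in $\mathcal N_\delta^p$. In all three cases, (A.5) and (3.1) give
$$\|h_B\|^2\asymp\frac{\varepsilon^2}{L}\,k^{2-m}K^{m-d-4-2\beta}\asymp\frac{\varepsilon^2}{K^{2\beta+d+2}\Lambda(K)}\asymp\frac{\varepsilon^2}{n}.$$
Let $\mathbb P_\omega=\rho_\omega^{\otimes n}$. By Pinsker's inequality, we can fix $\varepsilon$ so small that
$$\int\min(d\mathbb P_\omega,d\mathbb P_{\omega^B})\ge\tfrac12\qquad\text{for all }\omega,B.\tag{A.7}$$

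For an arbitrary estimator $\hat u$, define
$$Z_{\omega,B}=\frac{\mathcal R_{\rho_\omega}(\hat u,\phi_{\omega,B})}{a\,k^2K^{-2}|B|}.$$
For fixed $\omega$, Lemma A.5(b) shows that the fields $\nabla_y\phi_{\omega,B}/(Cak^2K^{-2})$ satisfy the hypotheses of Lemma A.4. Apply (A.3) with $w=\rho_\omega(\hat u-u)$, use (A.1), and take the infimum over $u\in\mathcal V(\rho_\omega)$. This gives
$$\mathcal E(\hat u,\rho_\omega)^2\ge c\sum_B|B|\,Z_{\omega,B}^2.\tag{A.8}$$

Lemmas A.1 and A.5(c) give $Z_{\omega,B}+Z_{\omega^B,B}\ge ca$ for every value of the sample. Together with (A.7), this implies
$$\mathbb E_\omega Z_{\omega,B}^2+\mathbb E_{\omega^B}Z_{\omega^B,B}^2\ge ca^2.$$
Take expectations in (A.8), average over $\omega$, and pair $\omega$ with $\omega^B$ in the term indexed by $B$. We obtain
$$2^{-|\mathcal B|}\sum_\omega\mathbb E_\omega\mathcal E(\hat u,\rho_\omega)^2\ge ca^2\sum_B|B|=ca^2L|Q|=c|Q|\varepsilon^2K^{-2\beta}.$$
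Since $K^{-\beta}\asymp r_n$, the theorem follows. ∎

*Proof of Theorem 3.3(ii).* Take $S=\{1\}$, fix $\varepsilon$ as in Lemma A.5, and let $\tilde\rho=\rho_0+h$ with $h=\sum_Bh_B$. Then $\tilde\rho\in\mathcal N_\delta^\infty$. The boxes are disjoint, so Lemma A.5(b,c) gives
$$\big|\nabla_y\sqrt{\rho_0/\tilde\rho}\,\big|\le CaK^{-2},\qquad\mathcal I(\rho_0,\tilde\rho)\ge ca^2K^{-2}.$$
Let $u\in\mathcal V(\rho_0)$ and $\tilde u\in\mathcal V(\tilde\rho)$. Lemma A.1 with $w=u$, together with (A.1), yields
$$ca^2K^{-2}\le\big\langle\tilde\rho(u-\tilde u),\nabla_y\sqrt{\rho_0/\tilde\rho}\,\big\rangle\le CaK^{-2}\|u-\tilde u\|.$$
Hence $\|u-\tilde u\|\ge c\varepsilon K^{-\beta}$.

By (A.6), the field $\tilde s-s_0=\nabla\log(1+h/\rho_0)$ is bounded by $CaK^{-1}$, and its gradient by $Ca$. Interpolation gives
$$\|\tilde s-s_0\|_{C^{0,\alpha}(U')}\le CK^{-(\beta+1-\alpha)}.$$
Choose the smallest power of two $K$ for which the right side is at most $\eta$. Then $K^{-\beta}\ge c\eta^\theta$. ∎

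### A.4 The upper bounds

Densities are extended by zero outside $\Omega$.

**Lemma A.6 (Bias and variance).** Let $\kappa$ have order $\beta$. Uniformly over $\rho\in\mathcal P(R)$ and sufficiently small $\sigma$,
$$\|\mathcal A(\kappa_\sigma*\rho-\rho)\|_*+\|\kappa_\sigma*\rho-\rho\|_{L^\infty(U)}\le C\sigma^\beta.\tag{A.9}$$
If $n\sigma^d\ge1$, then also
$$\mathbb E\|\mathcal A(\hat\rho-\kappa_\sigma*\rho)\|_*^2+\mathbb E\|\hat\rho-\kappa_\sigma*\rho\|_{L^\infty(U)}^2\le\frac{C\Lambda(1/\sigma)}{n\,\sigma^{d+2}}.\tag{A.10}$$

*Proof.* **Bias.** Choose $\chi\in C_c^\infty(U')$ equal to one near $\overline U$, and set $\bar\rho=\chi\rho$. Since $\kappa$ is Schwartz and $\int\rho=1$, the function $\kappa_\sigma*(\rho-\bar\rho)$ is $O(\sigma^\beta)$ in $C^2(\overline U)$. We may therefore replace $\rho$ by $\bar\rho$ in (A.9). The supremum bound follows from Taylor's formula and the moment conditions.

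Write $\mathcal A=\sum_{|\mu|\le2}\gamma_\mu\partial^\mu$. We may assume that $\gamma_\mu\in C_c^\infty(\mathbb R^d)$ without changing these coefficients on the support of $\chi$. By (2.1) and (2.5),
$$\mathcal A\bar\rho=\nabla_y\cdot(\bar\rho u)+w,$$
where $w$ is bounded in $L^2(\mathbb R^d)$ and vanishes on a fixed neighborhood of $\overline U$. Hence, on $U$,
$$\begin{aligned}\mathcal A(\kappa_\sigma*\bar\rho-\bar\rho)={}&\nabla_y\cdot\big(\kappa_\sigma*(\bar\rho u)-\bar\rho u\big)+\kappa_\sigma*w\\&+\sum_{|\mu|\le2}\int\kappa_\sigma(t)\big(\gamma_\mu(x)-\gamma_\mu(x-t)\big)\partial^\mu\bar\rho(x-t)\,dt.\end{aligned}$$

The field $\bar\rho u$ is bounded in $H^\beta(\mathbb R^d)$, and $|\hat\kappa(\xi)-1|\le C|\xi|^\beta$. By (A.2), the first term is therefore $O(\sigma^\beta)$ in $\|\cdot\|_*$. The second term is uniformly $O(\sigma^\beta)$ on $U$ by the decay of $\kappa$.

In the last term, $\partial^\mu\bar\rho$ is bounded in $W^{\beta-1,\infty}$, and the coefficient difference is smooth and vanishes at $t=0$. Their product is thus a polynomial in $t$ with terms of degrees $1,\dots,\beta-1$, plus a remainder bounded by $C|t|^\beta$. The kernel annihilates the polynomial. This proves (A.9).

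**Variance in the dual norm.** Because $\|\cdot\|_*$ is a Hilbert norm and the samples are independent,
$$\mathbb E\|\mathcal A(\hat\rho-\kappa_\sigma*\rho)\|_*^2\le\frac1n\sup_{x'}\|\mathcal A\kappa_\sigma(\cdot-x')\|_*^2.$$
The terms of $\mathcal A\kappa_\sigma(\cdot-x')$ of order at most one have squared $L^2$ norm at most $C\sigma^{-d-2}$.

For the second-order terms, (A.2) allows us to drop the coefficients $\Sigma_{ij}$. Every $\phi\in C_c^\infty(U)$ satisfies $\int(1+|\xi_y|^2)|\hat\phi|^2\,d\xi\le C\|\nabla_y\phi\|^2$. Plancherel's theorem and a rescaling then give
$$\|\partial_i\partial_j\kappa_\sigma(\cdot-x')\|_*^2\le C\sigma^{-d-2}\int_{\mathbb R^d}\frac{\xi_i^2\xi_j^2\,|\hat\kappa(\xi)|^2}{\sigma^2+|\xi_y|^2}\,d\xi.$$
If $\min(i,j)\le m$, the integral is bounded. If $i,j>m$, it is at most
$$C+C\int_{\zeta\in\mathbb R^m,\ |\zeta|\le1}\frac{d\zeta}{\sigma^2+|\zeta|^2}.$$
This is $O(1/\sigma)$ for $m=1$, $O(\log(1/\sigma))$ for $m=2$, and $O(1)$ for $m\ge3$. If noise acts on no known coordinate, semidefiniteness gives $\Sigma_{ij}=0$ on $U$ for $i,j>m$, so these terms are absent. This proves the first part of (A.10).

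**Variance in the supremum norm.** For $x\in U$, $|\mu|\le1$ and $q\ge2$, the bound $\rho\le R$ on $U'$ and the decay of $\kappa$ give
$$\mathbb E|\partial^\mu\kappa_\sigma(x-X_1)|^q\le C_q\sigma^{d-q(d+1)}.$$
Rosenthal's inequality and $n\sigma^d\ge1$ imply
$$\mathbb E|\partial^\mu(\hat\rho-\kappa_\sigma*\rho)(x)|^q\le C\sigma^{-q}\big[(n\sigma^d)^{-q/2}+(n\sigma^d)^{1-q}\big]\le C(n\sigma^{d+2})^{-q/2}.$$
Take $q=2d$, integrate over $U$, and apply the inequalities of Morrey and Jensen. ∎

With these estimates we can prove the remaining assertions. We use that every $\rho\in\mathcal P(R)$ satisfies $\|\mathcal A\rho\|_*\le\|\rho u\|\le R^2$ and $\|u^*(\rho)\|\le R$.

*Proof of Theorem 3.2.* For $\sigma=r_n^{1/\beta}$ and large $n$, we have $n\sigma^d\ge1$. Lemma A.6 and (3.1) give
$$\mathbb E\|\mathcal A(\hat\rho-\rho)\|_*^2+\mathbb E\|\hat\rho-\rho\|_{L^\infty(U)}^2\le Cr_n^2.\tag{A.11}$$

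(i) On the event that $(2R)^{-1}\le\hat\rho\le2R$ on $U$, Lemma A.2 and (A.11) give the required bound. On its complement, $\|\hat\rho-\rho\|_{L^\infty(U)}\ge(2R)^{-1}$. By Markov's inequality the complement has probability at most $Cr_n^2$, and the error on it is at most $R$.

(ii) We test the FP equation against an antiderivative of a kernel, as Schwank and Drton do in [7]. Take $\kappa$ of order $\beta$ with compact support. For $x=(y,z)\in U$, define
$$\phi_x(y',z')=\int_{y'}^\infty\kappa_\sigma(y-t,z-z')\,dt,\qquad\hat J(x)=\frac1n\sum_{i=1}^n(D\Delta\phi_x+b\cdot\nabla_z\phi_x)(X_i).$$
For small $\sigma$, the function $\phi_x$ is independent of $y'$ near $y_\pm$ and vanishes for $z'$ near $\partial\Omega_z$. Its normal derivative on $\partial\Omega$ is therefore zero. The zero-flux FP equation gives
$$\int_\Omega\rho\,(D\Delta\phi_x+v\cdot\nabla\phi_x)=0.$$
Since $\partial_{y'}\phi_x=-\kappa_\sigma(x-\cdot)$, it follows that $\mathbb E\hat J=\kappa_\sigma*(\rho u)$ on $U$. Thus $\|\mathbb E\hat J-\rho u\|\le C\sigma^\beta$.

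Each summand in $\hat J(x)$ is bounded by $C\sigma^{-d-1}$ and is nonzero with probability at most $C\sigma^{d-1}$. Hence $\operatorname{Var}\hat J(x)\le Cn^{-1}\sigma^{-d-3}$, and $\mathbb E\|\hat J-\rho u\|^2\le Cr_n^2$.

Set $\check u=\hat J/\max(\hat\rho,R^{-1})$. Then
$$\|\check u-u\|\le R\big(\|\hat J-\rho u\|+\|u\|\,\|\hat\rho-\rho\|_{L^\infty(U)}\big),$$
and (A.11) completes the proof. ∎

*Proof of Theorem 3.3(i).* Let $\eta=\|s-\tilde s\|_{C^{0,\alpha}(U')}$, which is bounded on $\mathcal P(R)$. If $\eta=0$, the feasible sets coincide, so assume $\eta>0$.

Fix $x_0\in U$ and put $\lambda=\rho(x_0)/\tilde\rho(x_0)\in[R^{-2},R^2]$. The function $g=\log(\lambda\tilde\rho/\rho)$ vanishes at $x_0$ and has gradient $\tilde s-s$. Hence $h=\lambda\tilde\rho-\rho=\rho(e^g-1)$ satisfies
$$\|h\|_{C^{1,\alpha}(U')}\le C\eta.$$
For a compactly supported kernel of order $\beta$ and small $\sigma$, this implies $\|\kappa_\sigma*h\|_{C^2(\overline U)}\le C\eta\sigma^{\alpha-1}$. Applying (A.9) to both densities, we get
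$$\|\mathcal Ah\|_*\le\|\mathcal A(h-\kappa_\sigma*h)\|_*+\|\mathcal A(\kappa_\sigma*h)\|_*\le C(\sigma^\beta+\eta\sigma^{\alpha-1}).$$
Choosing $\sigma=c\,\eta^{1/(\beta+1-\alpha)}$ with $c$ small gives $\|\mathcal Ah\|_*\le C\eta^\theta$. Finally, $u^*(\lambda\tilde\rho)=u^*(\tilde\rho)$, so Lemma A.2 yields
$$\|u^*(\tilde\rho)-u^*(\rho)\|\le C(\eta^\theta+\eta)\le C\eta^\theta.\qquad∎$$
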